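# MAXIMUM LIKELIHOOD ESTIMATION FOR UNROOTED 3-LEAF TREES: UNIQUENESS AND AN EXACT BOUNDARY CRITERION FOR THE JUKES–CANTOR AND $q$-STATE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hill, Roch and Rodriguez solved the maximum likelihood problem for unrooted 3-leaf trees under the 2-state symmetric model, for generic data. We extend their theorem to the symmetric model on any number $q$ of states, without genericity assumptions. If more than a fraction $1/q$ of the sites are constant, then the likelihood has exactly one local maximum, and the sign of an explicit cubic polynomial in the data decides whether the estimated tree has a branch of length zero. The constant $1/q$ is optimal for every $q\ge3$. For the Jukes–Cantor model, the classification of the estimate extends to all data for which a three-leaf statistic agrees in sign with the median pairwise correlation. This condition is vacuous for two states, and its sign thresholds are sharp for four. We also show that the distance-based predictions of Parks and Goldman, which are exact for two states, are not exact for the Jukes–Cantor model.

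## 1. Introduction and preliminaries

This paper studies the estimation of the branch lengths of a 3-leaf tree by maximum likelihood. Phylogenetic likelihoods are usually maximized by hill-climbing, although they can have several maxima [11], and the maximum likelihood estimate (MLE) can have branches of zero or infinite length. One would like to read off from the data whether either of these things happens.

For the 2-state Cavender–Farris–Neyman (CFN) model on three leaves, Hill, Roch and Rodriguez [6, Theorem 2.4] determined the MLE for generic data from the three pairwise correlations. The interior case was also treated by Hobolth and Wiuf [7]. Both results rely on the model being full-dimensional, so that an interior critical point fits the data exactly.

With three or more states the model is a hypersurface, and much less is known. For the 4-state Jukes–Cantor (JC) model, the likelihood equations have 23 complex solutions for generic data [8]. Parks and Goldman [10] maximized the JC likelihood on the boundary of the parameter space. They found by simulation that pairwise distances are good predictors of when the MLE lies there. Under a molecular clock, which leaves two free parameters, Chor, Hendy and Snir [3] reduced the problem to a polynomial of degree 11 and asked whether the solution is unique. Alonso and Álvarez [2] recently gave a computer-assisted proof of uniqueness for the clock problem on a polyhedral set of data.

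Here we prove uniqueness and give an exact boundary criterion without a clock, for every number of states. To our knowledge, neither was previously known for any $q\ge3$.

We borrow two general ideas. The first is to fix a parameter value and study all data for which it is a critical point, called the log-normal polytope in [1]. The second is to deduce uniqueness by showing that all critical points are local maxima, as in [9, 2]. The main new work is to establish the sign of the Hessian, which we do without computer algebra.

The rest of this section sets up the model. Section 2 states the main result, Section 3 discusses it, and Section 4 proves it.

### 1.1. Data and model of evolution

Fix $q\ge2$ and put $r=q-1$. Throughout, $i,j,k$ denote the numbers $1,2,3$ in some order.

The edge leading to leaf $k$ has length $d_k\in[0,\infty]$ and parameter $\theta_k=\exp(-qd_k/r)\in[0,1]$. The state of the central vertex is uniform on $q$ letters. Independently for each $k$, leaf $k$ copies this state with probability $\theta_k$ and otherwise receives a uniform letter. The cases $q=2$ and $q=4$ are the CFN and JC models.

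Site patterns fall into five classes:

- class $0$: all three leaves agree (a *constant* site);
- class $k\in\{1,2,3\}$: leaves $i$ and $j$ agree and leaf $k$ differs;
- class $4$: all three leaves differ.

The data are the relative frequencies $n=(n_0,\dots,n_4)$ of these classes. We allow any probability vector, with $n_4=0$ when $q=2$.

### 1.2. Fourier coordinates

We use the abbreviations
$$x_k=\theta_i\theta_j,\qquad w=\theta_1\theta_2\theta_3,\qquad \pi_k=x_k-w,\qquad D_k=(1-\theta_i)(1-\theta_j),$$
$$g=2-\theta_1-\theta_2-\theta_3,\qquad Y=x_1+x_2+x_3+(r-1)w.$$
Define functions of the class $\alpha$ as follows.

| $\alpha$ | $0$ | $k$ | $i$ or $j$ | $4$ |
|---|---|---|---|---|
| $c$ | $1$ | $r$ | $r$ | $r(r-1)$ |
| $\chi_k$ | $r$ | $r$ | $-1$ | $-1$ |
| $\psi$ | $r(r-1)$ | $1-r$ | $1-r$ | $2$ |

The functions $1,\chi_1,\chi_2,\chi_3,\psi$ are orthogonal for the weights $c_\alpha/q^2$, with squared norms $1,r,r,r,r(r-1)$. They satisfy
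$$\chi_k^2=r+(r-1)\chi_k,\qquad \chi_i\chi_j=\chi_k+\psi,\qquad \chi_k\psi=(r-1)(\chi_i+\chi_j)+(r-2)\psi. \tag{1.1}$$
Summing over the central state gives the usual Fourier parameterization (cf. [4, 3]). Class $\alpha$ has probability $P_\alpha=c_\alpha f_\alpha/q^2$, where
$$f=1+x_1\chi_1+x_2\chi_2+x_3\chi_3+w\psi .$$
Explicitly,
$$f_0=1+rY,\qquad f_k=1-Y+qx_k,\qquad f_4=1-Y+qw=D_k+(1-\theta_k)(\theta_i+\theta_j-2x_k). \tag{1.2}$$
In particular, $f_0\ge f_k\ge f_4\ge D_k$ for each $k$.

### 1.3. The maximum likelihood problem

Up to an additive constant, the log-likelihood per site is
$$\ell(\theta)=\sum_\alpha n_\alpha\log f_\alpha(\theta),$$
with $0\log0=0$. It is upper semicontinuous on $[0,1]^3$, so its set of maximizers $E_{\rm MLE}$ is nonempty.

Local maxima are always understood to have $\ell>-\infty$. A point $\theta\in(0,1]^3$ with $\ell(\theta)>-\infty$ is *stationary* if $\partial_k\ell=0$ whenever $\theta_k<1$, and $\partial_k\ell\ge0$ whenever $\theta_k=1$. It is *critical* if $\nabla\ell=0$. Every local maximum in $(0,1]^3$ is stationary.

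## 2. Main result: the 3-leaf MLE problem on $q$ states

### 2.1. Key definitions and notation

**Definition 2.1** (The statistics $B_k$, $W$, $\Delta_k$)**.** Let
$$B_k=\frac1r\sum_\alpha n_\alpha\chi_k(\alpha)=\frac{q(n_0+n_k)-1}{q-1},\qquad W=\frac1r\sum_\alpha n_\alpha\psi(\alpha).$$
With $u_k=B_i+B_j+(q-1)B_iB_j$, let
$$\Delta_k=\bigl(2+(q-2)u_k\bigr)B_k+(1-u_k)W-qB_iB_j .$$

The statistic $B_k$ is the observed correlation of leaves $i$ and $j$, written $B_{ij}$ in [6]. It estimates $\theta_i\theta_j$, while $W$ estimates $(q-2)\theta_1\theta_2\theta_3$.

### 2.2. Assumptions about the data

Label the leaves so that $B_1\ge B_2\ge B_3$. We consider three alternative assumptions.

**A.1** $n_0>1/q$.

**A.2** $q\le4$, $B_2>0$ and $W\ge0$.

**A.3** $B_2\le0$ and $W\le0$.

Under **A.1**, all $B_k$ are positive and $W\ge\frac{r-1}{r}(qn_0-1)\ge0$. When $q=2$ we have $W=0$, so every data vector satisfies **A.2** or **A.3**. When $q\le4$ and the sites are sampled from the model with finite branch lengths, or from a mixture of such models, **A.2** holds with probability tending to one.

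### 2.3. Statement of main result

**Theorem 2.2** (Global MLE for the 3-leaf tree on $q$ states)**.** Let $q\ge2$ and $B_1\ge B_2\ge B_3$.

**(a)** Assume **A.1** or **A.2**. Then $\ell$ has exactly one stationary point $\widehat\theta$ in $(0,1]^3$, and $E_{\rm MLE}=\{\widehat\theta\}$. Moreover:

- (i) if $\Delta_3>0$, then $\widehat\theta\in(0,1)^3$;
- (ii) if $\Delta_3\le0$, then $\widehat\theta=(B_2,B_1,1)$.

If also $B_3>0$, as is automatic under **A.1**, then $\widehat\theta$ is the only local maximum of $\ell$ on $[0,1]^3$.

**(b)** Assume **A.3**. Then:

- (iii) if $B_1>0$, then $E_{\rm MLE}=\{\theta:\theta_1=0,\ \theta_2\theta_3=B_1\}$;
- (iv) if $B_1\le0$, then $E_{\rm MLE}$ is the set of $\theta$ with at least two zero coordinates.

Taking $q=4$ gives the following.

**Corollary 2.3.** For the JC model, $W=\frac23(3n_0-n_1-n_2-n_3+n_4)$, and the MLE is described by Table 1.

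| Conditions | MLE |
|---|---|
| $B_2>0,\ W\ge0,\ \Delta_3>0$ | the unique critical point in $(0,1)^3$ |
| $B_2>0,\ W\ge0,\ \Delta_3\le0$ | $(B_2,B_1,1)$ |
| $B_1>0\ge B_2,\ W\le0$ | $\theta_1=0,\ \theta_2\theta_3=B_1$ |
| $B_1\le0,\ W\le0$ | at least two $\theta_k$ are zero |

*Table 1. The MLE for a 3-leaf Jukes–Cantor tree.*

The thresholds on $n_0$ and $W$ cannot be relaxed. This is proved in Appendix A.

**Proposition 2.4** (Sharpness)**.** Let $q\ge3$ and let $\varepsilon>0$ be sufficiently small.

1. There are data with $n_0=1/q-\varepsilon$ and all $B_k<0$ for which the origin is a local maximum but $E_{\rm MLE}\subset(0,1)^3$.
2. There are data with all $B_k=0$ and $W=\varepsilon$ for which $E_{\rm MLE}\subset(0,1)^3$.
3. There are data with all $B_k>0$ and $W=-\varepsilon$ that have at least three global maximizers.

## 3. Discussion of novel contribution

For $q=2$ we have $\Delta_3=2(B_3-B_1B_2)$, and the interior critical point is $\theta_k=\sqrt{B_iB_j/B_k}$. Theorem 2.2 therefore contains [6, Theorem 2.4] and removes both of its assumptions on the data. For DNA, it shows that the 3-leaf JC likelihood has no spurious local maximum once more than a quarter of the sites are constant.

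The theorem also determines how accurate the predictions of [10] are (see [6, Table 2] for their statement). In our notation, these predict $d_3=0$ when the estimated distances violate the strict triangle inequality, that is, when $B_2>0$ and $B_3\le B_1B_2$. They predict an infinite branch when $B_2\le0$. Hill, Roch and Rodriguez proved the CFN analogues, but the predictions were made for the JC model.

For that model, part (b) proves the infinite-branch predictions when $W\le0$, and Proposition 2.4 shows that they can fail when $W>0$. For zero-length branches, consider the following JC data, all of which satisfy **A.1**.

| Counts $20n$ | $(B_1,B_2,B_3)$ | Triangle inequality | $\Delta_3$ | MLE |
|---|---|---|---|---|
| $(9,5,5,1,0)$ | $(\frac35,\frac35,\frac13)$ | violated | $\frac8{125}$ | interior |
| $(10,4,4,0,2)$ | $(\frac35,\frac35,\frac13)$ | violated | $-\frac{104}{375}$ | $d_3=0$ |
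| $(11,3,3,0,3)$ | $(\frac35,\frac35,\frac25)$ | strict | $-\frac{12}{125}$ | $d_3=0$ |

Violating the triangle inequality is thus neither sufficient nor necessary for a zero-length branch. The first two rows have identical pairwise distances, so no rule based on distances alone can be exact.

In case (i), the theorem identifies the MLE as the unique critical point rather than by a formula. This is unavoidable if formulas are to be built from radicals. For the JC counts $(5,3,3,3,6)$, the MLE is $(t,t,t)$, where
$$20t^5+32t^4+7t^3+t^2-3t-1=0. \tag{3.1}$$
This polynomial has Galois group $S_5$ (Appendix A).

There is also a consequence for the clock problem. Restricting $\ell$ to a plane $\theta_i=\theta_j$ gives the same function if $n_i$ and $n_j$ are replaced by their average. For the averaged data, critical points of the restriction are critical points of $\ell$, by symmetry. Under **A.1** there is therefore at most one in the open square, which answers the uniqueness question of [3] for such data. This set of data neither contains nor is contained in the one treated in [2].

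For $q\ge3$ we do not classify the MLE for every data vector. In the JC model the remaining cases are $W<0<B_2$ and $B_2\le0<W$. Proposition 2.4 shows that the conclusions of the theorem can fail in both.

## 4. Proof of the main result

Section 4.1 shows that critical points are nondegenerate local maxima, and Section 4.2 treats the boundary. Section 4.3 counts stationary points by deforming the data. Section 4.4 completes the proof. The ordering of the $B_k$ is not assumed until Section 4.4.

Let $\Theta$ be the set of $\theta\in(0,1]^3$ with at most one coordinate equal to $1$. By (1.2), every $f_\alpha$ is positive on $\Theta$, so $\ell$ is smooth on a neighborhood of $\Theta$ in $\mathbb R^3$.

### 4.1. The Hessian at critical points

In this subsection $q\ge3$ and $\theta\in\Theta$. Put $\gamma=2/(r-1)$ and
$$\nu=rw-\theta_1\chi_1-\theta_2\chi_2-\theta_3\chi_3+\gamma\psi .$$
The components of $\nu$ are
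$$\begin{aligned}
\nu_0&=r(g+w)=r\bigl(D_k+(1-\theta_k)(1-x_k)\bigr)>0,\\
\nu_k&=-r\theta_k(1-x_k)-(2-\theta_i-\theta_j)<0,\\
\nu_4&=rw+\theta_1+\theta_2+\theta_3+2\gamma>0.
\end{aligned}$$
They satisfy
$$\nu_0-\nu_k=q(g+\theta_k),\qquad \nu_4-\nu_k=q(\theta_k+\gamma),\qquad \nu_0-\sum_k\nu_k+2\nu_4=q^2\gamma. \tag{4.1}$$

Given $\tau\in\mathbb R^3$, a dot denotes the derivative at $t=0$ along the curve $(\theta_ke^{t\tau_k})_k$. Write
$$\xi_k=\tau_i+\tau_j,\qquad \sigma=\tau_1+\tau_2+\tau_3,\qquad Q=\tau_1\tau_2+\tau_1\tau_3+\tau_2\tau_3,\qquad s_\alpha=\dot f_\alpha/f_\alpha .$$
Then $\dot x_k=x_k\xi_k$, $\dot w=w\sigma$ and $2Q=2\sigma^2-\sum_k\xi_k^2$. Let $H(\tau)=\ddot\ell$ be the Hessian of $\ell$ in the coordinates $\log\theta_k$.

**Lemma 4.1** (Data with a given critical point)**.** The point $\theta$ is critical if and only if there is $\mu\in\mathbb R$ with
$$n_\alpha=P_\alpha h_\alpha,\qquad h_\alpha=1+\mu\nu_\alpha\qquad\text{for all }\alpha. \tag{4.2}$$
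In that case, with $T=\sum_k\pi_k(g+\theta_k)\ge0$,
$$B_k=x_k+\mu\theta_kD_k(qx_k-D_k), \tag{4.3}$$
$$W=(r-1)\bigl(wh_0+\mu(T+\gamma f_4)\bigr), \tag{4.4}$$
$$H(\tau)=2r\mu wQ-\sum_\alpha n_\alpha s_\alpha^2 . \tag{4.5}$$

*Proof.* Put $h_\alpha=n_\alpha/P_\alpha$. Then $\theta$ is critical exactly when $h-1$ is orthogonal in $\mathbb R^5$ to $P,\partial_1P,\partial_2P,\partial_3P$. These four vectors are independent, because $1,\chi_1,\chi_2,\chi_3,\psi$ form a basis and $\theta\mapsto(x_1,x_2,x_3)$ has Jacobian determinant $2w\ne0$.

The orthogonality relations give, for any other point $\theta'$,
$$\sum_\alpha\nu_\alpha(\theta)P_\alpha(\theta')=r\Bigl(w-\sum_k\theta_kx_k'+2w'\Bigr).$$
This expression and its first derivatives in $\theta'$ vanish at $\theta'=\theta$. So $\nu$ spans the orthogonal complement, which proves (4.2). Its second derivative along the curve is $2rwQ$. Since $\ddot\ell=\sum h_\alpha\ddot P_\alpha-\sum n_\alpha s_\alpha^2$, we obtain (4.5).

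For (4.3), put $A=1+rx_k$, $U=A-D_k$ and $v=2-\theta_i-\theta_j=D_k+1-x_k$. Then
$$f_0=A+r\theta_kU,\qquad f_k=A-\theta_kU, \tag{4.6}$$
while $\nu_0/r=v-\theta_k(1-x_k)$ and $\nu_k=-v-r\theta_k(1-x_k)$. Hence
$$B_k-x_k=\frac\mu q\Bigl(\frac{f_0\nu_0}r+f_k\nu_k\Bigr)=\mu\theta_k\bigl(Uv-A(1-x_k)\bigr)=\mu\theta_kD_k(qx_k-D_k).$$

Finally, $W=(r-1)q^{-2}(f_0h_0-\sum_kf_kh_k+2f_4h_4)$. Substituting $f_k=f_4+q\pi_k$ and $f_0=f_4+q\sum_k\pi_k+q^2w$, and using (4.1), gives (4.4). □

If $\mu=0$, then $H$ is negative definite, by (4.5) and the independence just noted.

The inequalities $h_\alpha\ge0$ restrict $\mu$. On $\Theta$ we have
$$-\nu_k-q\theta_k(1-\theta_j)=(1+r\theta_j\theta_k)(1-\theta_i)+(1-\theta_j)(1-\theta_k)>0,$$
so $h_k\ge0$ gives
$$q\mu\theta_k(1-\theta_j)<1\qquad\text{if }\mu\ge0. \tag{4.7}$$
When $\mu<0$ we write $m=-\mu$. The signs of the $\nu_\alpha$, the inequality $h_4\ge0$ and (4.1) then give
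$$h_0<1<h_k,\qquad m\theta_k<1,\qquad h_k\ge h_k-h_4=qm(\theta_k+\gamma). \tag{4.8}$$

The next lemma converts a failure of definiteness into first-order equations.

**Lemma 4.2** (Degenerate directions)**.** Suppose that $\theta$ is critical and $H$ is not negative definite. Then we may replace $\mu$ by $t\mu$ for some $t\in(0,1]$, and $n$ by $(1-t)P+tn$, so that the following holds. There are $\tau\neq0$ and a velocity $\dot\mu$ along which all the products $P_\alpha h_\alpha$ have derivative zero. Moreover,
$$2r\mu wQ=\sum_\alpha n_\alpha s_\alpha^2,\qquad \dot h_\alpha=-h_\alpha s_\alpha, \tag{4.9}$$
$$(x_k-B_k)\rho=\beta_{ki}\tau_i+\beta_{kj}\tau_j, \tag{4.10}$$
where $\rho=\dot\mu/\mu+\sigma$ is the logarithmic derivative of $|\mu|w$, and
$$\beta_{ki}=x_k+\mu\theta_k(1-\theta_j)\bigl((1+\theta_i)D_k-q\theta_ix_k\bigr).$$

*Proof.* The form $H$ depends continuously on $\mu$ and is negative definite at $\mu=0$. It is therefore singular at some $t\mu$ with $0<t\le1$. Make this replacement and take $\tau\ne0$ in the kernel. The first equation of (4.9) is $H(\tau)=0$.

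Regard $n$ as the function of $(\theta,\mu)$ given by (4.2). Differentiate the identities
$$\sum_\alpha n_\alpha=1,\qquad \sum_\alpha n_\alpha\,\theta_k\partial_k\log f_\alpha=0$$
along $\tau$, with $\mu$ fixed. Since $\tau$ is in the kernel, $(\dot n_\alpha/P_\alpha)_\alpha$ is orthogonal to $P$ and to each $\partial_kP$. It is therefore a multiple of $\nu$, and a suitable $\dot\mu$ cancels it.

Now $\dot n=0$, which gives the second equation of (4.9) and also $\dot B_k=0$. Differentiating (4.3) in the form $B_k=x_k+\mu w(qD_k-D_k^2/x_k)$ gives (4.10). □

Below we write $z_k=\theta_k/(1-\theta_k)$ whenever $\theta_k<1$.

**Lemma 4.3** (Positive multiplier)**.** If $\theta$ is critical, $\mu>0$ and $B_1,B_2>0$, then $H$ is negative definite.

*Proof.* Suppose not, and apply Lemma 4.2. The hypotheses are preserved, since the data vector $P$ has $B_k=x_k>0$.

By (4.9), $Q\ge0$. Since $\xi_i\xi_j=\tau_k^2+Q$, we may change the sign of $(\tau,\dot\mu)$ so that all $\xi_k\ge0$. They are not all zero, so $\sigma>0$ and $s_0>0$. As $n_0>P_0>0$, (4.9) gives $Q>0$, and hence all $\xi_k>0$.

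Also $\dot f_4=-\sum_k\pi_k\xi_k\le0$. By (4.9), $\mu\nu_0$ has negative derivative and $\mu\nu_4$ has nonnegative derivative. In
$$\mu\nu_4=\mu w\Bigl(r+\sum_k\frac1{x_k}+\frac{2\gamma}w\Bigr)$$
the bracket has negative derivative. Therefore $\rho>0$.

At most one coordinate of $\tau$ is nonpositive. Take any $k$ with $\tau_i,\tau_j>0$. By (4.7),
$$\beta_{ki}\ge x_k\bigl(1-q\mu\theta_k(1-\theta_j)\bigr)>0,$$
and likewise $\beta_{kj}>0$. Thus (4.10) gives $x_k>B_k$, and (4.3) gives $D_k>qx_k$. In particular $\theta_i,\theta_j<1$, and (4.3) can be written as a product of positive factors:
$$x_k-B_k=\frac{\mu\nu_0}r\cdot M_k\cdot(D_k-qx_k),\qquad M_k=\frac{\theta_k}{1+(1-\theta_k)(1+z_i+z_j)}. \tag{4.11}$$
The left side has positive derivative, while the first and third factors have negative derivative. Hence $\dot M_k>0$, which forces $\tau_k>0$.

So all coordinates of $\tau$ are positive, and the previous paragraph applies to every $k$. In particular all $\theta_k<1$, and $M_k=z_k/(2+z_1+z_2+z_3)$. Put $\zeta_k=\dot z_k/z_k>0$. For $k=1,2$ we have $B_k>0$, so logarithmic differentiation of (4.11) gives
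$$\xi_k<\frac{x_k\xi_k}{x_k-B_k}<\zeta_k+\frac{\dot D_k-q\dot x_k}{D_k-qx_k}<\zeta_k+\frac{\dot D_k}{D_k}.$$
Since $x_k/D_k=z_iz_j$, this says that $\zeta_i+\zeta_j<\zeta_k$. Adding the inequalities for $k=1$ and $k=2$ gives $\zeta_3<0$, a contradiction. □

**Lemma 4.4** (Negative multiplier, many constant sites)**.** If $\theta$ is critical, $\mu<0$ and $n_0>1/q$, then $B_k\le x_k$ for all $k$, and $H$ is negative definite.

*Proof.* We have $P_0>n_0>1/q$, so $Y>1$. By (1.2),
$$qx_k\ge qw>f_4\ge D_k,$$
and (4.3) gives $B_k\le x_k$.

Suppose that $H$ is not negative definite, and apply Lemma 4.2. This does not decrease $n_0$, so the hypotheses are preserved. By (4.9), $Q\le0$. After changing the sign of $(\tau,\dot\mu)$ if necessary, we can choose $k$ with
$$\tau_i,\tau_j\ge0\ge\tau_k,\qquad \xi_k>0.$$
Since $qx_k>D_k$, both $\beta_{ki}$ and $\beta_{kj}$ are at least $x_k-m\theta_kD_k$. On the other hand, $n_0>1/q$ and (4.8) give
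$$B_k>\frac{qn_k}r=\frac{f_kh_k}q\ge m\theta_kD_k .$$
Thus $\beta_{ki},\beta_{kj}>x_k-B_k\ge0$, and (4.10) yields $(x_k-B_k)\rho>(x_k-B_k)\xi_k$. It follows that $x_k>B_k$, so $D_k>0$, and that
$$\rho>\xi_k\ge\max(0,\xi_i,\xi_j,\sigma).$$

The logarithmic derivatives of $mw$, $m\theta_l$ and $m$ are $\rho$, $\rho-\xi_l$ and $\rho-\sigma$, and all of these are positive. The formula for $\nu_4$ and (4.8) now give
$$\dot h_4<0,\qquad \dot h_k-\dot h_4>0. \tag{4.12}$$
The first inequality and (4.9) imply $s_4>0$. By (1.2),
$$\frac{f_k}{f_4}=1+\frac{q(1-\theta_k)}{(z_iz_j)^{-1}+(1-\theta_k)(z_i^{-1}+z_j^{-1})}.$$
This ratio is nondecreasing in $\theta_i$ and $\theta_j$ and nonincreasing in $\theta_k$. Hence $s_k\ge s_4$, and
$$\dot h_k-\dot h_4=-h_ks_k+h_4s_4\le-(h_k-h_4)s_4<0 .$$
This contradicts (4.12). □

**Lemma 4.5** (Negative multiplier, at most four states)**.** Let $q\in\{3,4\}$. If $\theta$ is critical, $\mu<0$ and $W\ge0$, then $B_k\le2x_k$ for all $k$, and $H$ is negative definite.

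*Proof.* Here $\gamma\ge1$. By (4.4),
$$wh_0\ge m(T+\gamma f_4). \tag{4.13}$$
In particular $mf_4\le w$, so (4.3) gives $B_k-x_k\le mD_k\le w\le x_k$.

*Claim 1: $x_kh_k\ge mf_k$.* By (4.8), $wh_k\ge w\ge mf_4$ and $\pi_kh_k\ge qm\pi_k$. Adding these proves the claim.

*Claim 2: $rwh_0>mgf_0$.* This follows at once from (4.13) if $g\le0$, so let $g>0$. We have $T=g(1-f_4)+w$ and $f_0=1+r(1-f_4+qw)$. By (4.13), it suffices to show that
$$r\gamma f_4+rw-g(1+rqw)>0. \tag{4.14}$$
Now $g+w=f_4+\prod_k(1-\theta_k)\le2f_4$. So the left side of (4.14) is at least $\frac12(g+9w-24gw)$ when $q=4$. When $q=3$, it is at least $g+4w-6gw\ge\frac14(g+9w-24gw)$.

The inequality of arithmetic and geometric means gives $1/w+8+8\ge12w^{-1/3}\ge36/(2-g)$. By Cauchy–Schwarz,
$$\frac1w+\frac9g\ge\frac{36}{2-g}+\frac9g-16\ge\frac{81}2-16>24 .$$
Thus $g+9w>24gw$, which proves the claim.

Put $\delta=\dot Y/q$, so that $\dot f_0=rq\delta$ and $\dot f_k=q(x_k\xi_k-\delta)$. In (4.5), discard the term $n_4s_4^2$ and apply the two claims. Using $\sum_k1/x_k=(2-g)/w$, we obtain
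$$\begin{aligned}
-\frac{H(\tau)}{rm}&\ge\frac gw\delta^2+\sum_k\frac{(x_k\xi_k-\delta)^2}{x_k}+w\Bigl(2\sigma^2-\sum_k\xi_k^2\Bigr)\\
&=\frac2w(\delta-w\sigma)^2+\sum_k\pi_k\xi_k^2 .
\end{aligned}$$
By Claim 2, the inequality is strict unless $\delta=0$. At least two $\pi_k$ are positive on $\Theta$. Hence $H(\tau)\ge0$ forces $\sigma=0$ and the vanishing of two $\xi_k$, and so $\tau=0$. □

### 4.2. The log-likelihood on the boundary

Let $q\ge2$ again. The boundary maximizers used below appear in [10] for $q=4$ and in [6] for $q=2$. We also need the derivatives normal to the boundary. Define
$$\phi_k(t)=(n_0+n_k)\log(1+rt)+(1-n_0-n_k)\log(1-t).$$
This function is strictly concave and vanishes at $0$. Its maximizer on $[0,1]$ is $\max(B_k,0)$. By (1.1),
$$\ell=\phi_k(x_k)\quad\text{if }\theta_k=0,\qquad\qquad \ell=\phi_j(\theta_i)+\phi_i(\theta_j)\quad\text{if }\theta_k=1. \tag{4.15}$$
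Also by (1.1), for $0\le t<1$,
$$\frac1{1+t\chi_k}=\frac{1+(r-1)t-t\chi_k}{R(t)},\qquad R(t)=(1+rt)(1-t). \tag{4.16}$$

**Lemma 4.6** (A branch of length zero)**.** Suppose that $B_1,B_2,B_3<1$. Then every stationary point lies in $\Theta$. The face $\theta_k=1$ contains a stationary point if and only if $B_i,B_j>0$ and $\Delta_k\le0$. This point is given by $(\theta_i,\theta_j)=(B_j,B_i)$.

*Proof.* If two coordinates equal $1$, then $\ell=-\infty$ by (4.15). The same equation shows that a stationary point on the face must have $\theta_i=B_j>0$ and $\theta_j=B_i>0$. Since $f$ is affine in $\theta_k$, at this point
$$\partial_k\ell=1-\sum_\alpha n_\alpha\frac{1+B_iB_j\chi_k}{(1+B_i\chi_i)(1+B_j\chi_j)} .$$
Multiply the sum by $R(B_i)R(B_j)$ and expand it using (4.16) and (1.1). Write $p=B_iB_j$. The terms in $\chi_k$ contribute $rp(2+(r-1)u_k)B_k$, and those in $\psi$ contribute $rp(1-u_k)W$. The remaining terms contribute $R(B_i)R(B_j)-rqp^2$. Therefore
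$$\partial_k\ell=-\frac{rB_iB_j\,\Delta_k}{R(B_i)R(B_j)},$$
and the lemma follows. □

**Lemma 4.7** (An infinite branch)**.** If $\theta_k=0$ and $x_k<1$, then
$$\partial_k\ell=\frac r{R(x_k)}\bigl(a_{ij}B_j+a_{ji}B_i+x_kD_kW\bigr),$$
where $a_{ij}=\theta_i(1-\theta_j)\bigl(1+\theta_j+(r-1)x_k\bigr)\ge0$.

*Proof.* The derivative equals $\sum_\alpha n_\alpha(\theta_i\chi_j+\theta_j\chi_i+x_k\psi)/(1+x_k\chi_k)$. Apply (4.16) and (1.1), and collect the coefficients of $\chi_j$, $\chi_i$ and $\psi$. □

### 4.3. Counting stationary points

**Lemma 4.8.** Let $q\ge3$, and let $\mathcal N$ be either of the sets
$$\{n:\ n_0>1/q,\ \max_kB_k<1\},\qquad \{n:\ B_1,B_2>0,\ W\ge0,\ \max_kB_k<1\},$$
the second being allowed only for $q\le4$. Then each $n\in\mathcal N$ has at most one stationary point.

*Proof.* The set $\mathcal N$ is convex and contains $n^*=(\frac12,0,0,0,\frac12)$. All data in it satisfy $B_1,B_2>0$ and $W\ge0$. By Section 4.1, the Hessian is negative definite at each of their critical points in $\Theta$. Let $I\subset\mathcal N$ be the segment from the given data vector to $n^*$, and let
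$$S=\{(n,\theta)\in I\times\Theta:\ \theta\text{ is stationary for }n\}.$$

*Claim 1: $S$ is compact.* The set $S$ is closed in $I\times\Theta$. We must show that if a sequence in $S$ converges in $I\times[0,1]^3$, then the limiting $\theta$ lies in $\Theta$. After passing to a subsequence, the points $\theta$ all lie in $(0,1)^3$ or all lie on one face $\theta_k=1$.

In the first case they are critical, and $B_k\le2x_k$ for all $k$. For $\mu\ge0$ this follows from (4.3) and (4.7), and for $\mu<0$ from Lemmas 4.4 and 4.5. Thus $w\ge x_1x_2\ge B_1B_2/4$ stays away from zero. Equations (4.3), (4.7) and (4.8) also give $|B_k-x_k|\le q(1-\theta_i)$. So $\theta_i,\theta_j\to1$ would imply $B_k\to1$, which is impossible on $I$.

In the second case, $(\theta_i,\theta_j)=(B_j,B_i)$ and $\Delta_k\le0$. The limit can leave $\Theta$ only if $k\in\{1,2\}$ and $B_3\to0$. The limiting data would then have $0<u_k<1$ and hence $\Delta_k\ge2B_k>0$, a contradiction.

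*Claim 2: the number of stationary points is finite and constant on $I$.* Let $(n,\theta)\in S$. We show that $\theta$ has a neighborhood containing exactly one stationary point for all data near $n$.

If $\theta$ is critical, let $K$ be the intersection of the cube with a small closed ball about $\theta$. For nearby data, the log-likelihood is strictly concave on $K$. Any stationary point in $K$ is then its unique maximizer on $K$. This maximizer tends to $\theta$ as the data tend to $n$, so it is itself stationary for data close enough to $n$.

If $\theta$ is not critical, then $\theta_k=1$ and $\partial_k\ell>0$ for some $k$. Nearby stationary points for nearby data must lie on the same face. The inequalities $\Delta_k<0$ and $B_i,B_j>0$ persist, so Lemma 4.6 gives exactly one.

Together with Claim 1, this shows that the count is finite and locally constant, and hence constant.

*Claim 3: $n^*$ has at most one stationary point.* Here all $B_k$ equal some $B\in(0,1)$, and $W=1+(r-2)B$. Substitution gives $\Delta_k=(1-B)^2(1+rB)>0$, so every stationary point is interior.

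At an interior critical point, $h_1=h_2=h_3=0$. By (4.1), this forces $\theta_1=\theta_2=\theta_3$. Conversely, by symmetry, every critical point of $t\mapsto\ell(t,t,t)$ on $(0,1)$ is a critical point of $\ell$, and so is a strict local maximum. A smooth function on an interval with this property has at most one critical point. □

### 4.4. Final analysis

*Proof of Theorem 2.2.* Let $B_1\ge B_2\ge B_3$, so that $\phi_1\ge\phi_2\ge\phi_3$ on $[0,1]$.

**(a)** We have $B_1,B_2>0$ and $W\ge0$. By (4.15),
$$\ell(B_2,B_1,1)=\phi_1(B_1)+\phi_2(B_2)>\phi_1(B_1)=\max_{w=0}\ell .$$
So every global maximizer lies in $(0,1]^3$ and is stationary.

Suppose first that $B_1<1$. If $q\ge3$, Lemma 4.8 shows that there is exactly one stationary point.

If $q=2$, the vectors $P,\partial_1P,\partial_2P,\partial_3P$ span $\mathbb R^4$. An interior critical point therefore satisfies $n=P(\theta)$, that is, $x_k=B_k$ for all $k$. There is at most one such point, and it requires $B_3>B_1B_2$. Also $\Delta_k=2(B_k-B_iB_j)$, so $\Delta_1,\Delta_2>0$. By Lemma 4.6, the only other possible stationary point is $(B_2,B_1,1)$, and it requires $B_3\le B_1B_2$. Again there is exactly one.

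Call this point $\widehat\theta$, so that $E_{\rm MLE}=\{\widehat\theta\}$. By (4.15), no point on a face $\theta_k=1$ has larger likelihood than $(B_2,B_1,1)$. Hence $\widehat\theta$ is either interior or equal to $(B_2,B_1,1)$. By Lemma 4.6, the latter happens exactly when $\Delta_3\le0$.

Now suppose that $B_1=1$. Then $n_2=n_3=n_4=0$, $B_2=B_3$ and $W=(r-1)B_2$, which gives $\Delta_3=0$. The identities (4.6) hold for all $q$ and $\theta$. With $k=1$ they give
$$\ell=\log A+\phi_2\bigl(\theta_1(1-D_1/A)\bigr),\qquad A=1+r\theta_2\theta_3 .$$
At a stationary point $\partial_1\ell\ge0$, so $\phi_2'\ge0$ at the displayed argument. It follows that $\partial_2\ell,\partial_3\ell>0$. Hence $\theta_2=\theta_3=1$, and then $\theta_1=B_2$. This completes the proof of (i) and (ii).

For the last assertion of (a), let $B_3>0$. We must exclude local maxima with $w=0$. The origin is excluded because $\ell(t,t,t)=r(B_1+B_2+B_3)t^2+O(t^3)$. At any other such point, some $\theta_k=0$ and $(\theta_i,\theta_j)\ne(0,0)$. If $x_k<1$, then $a_{ij}+a_{ji}>0$, and Lemma 4.7 gives $\partial_k\ell>0$. If $x_k=1$ and $\ell$ is finite, then (4.15) gives $\partial_k\ell=\phi_j'(0)=rB_j>0$.

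**(b)** Each $f_\alpha$ is affine in $\theta_1$, so $\ell$ is concave in $\theta_1$ (cf. [5]). We have $B_2,B_3,W\le0$. Lemma 4.7 when $x_1<1$, and (4.15) when $x_1=1$, therefore give
$$\ell(\theta)\le\ell(0,\theta_2,\theta_3)=\phi_1(x_1).$$
So the maximum of $\ell$ is $\max\phi_1$, and every maximizer has $x_1=\max(B_1,0)$.

If $B_1>0$, then $n_0+n_1>0$, and $\theta_2,\theta_3>0$ at a maximizer. By (4.6), the concavity in $\theta_1$ is then strict. This forces $\theta_1=0$ and proves (iii).

If $B_1\le0$, the same bound applies at each leaf. Every maximizer then has $x_1=x_2=x_3=0$, and all such points attain the maximum value $0$. This proves (iv). □

## Appendix A. Omitted proofs

### A.1. Proof of Proposition 2.4

Since $\log f\le f-1$,
$$\ell(\theta)\le r\Bigl(\sum_kB_kx_k+Ww\Bigr). \tag{A.1}$$
Near the origin the two sides differ by $O(|\theta|^4)$. If all $B_k\le0$, then $\ell\le0$ on the boundary of the cube, by (4.15). Finally, all sufficiently small values of $(B_1,B_2,B_3,W)$ are realized by data, namely by
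$$n=\frac c{q^2}\Bigl(1+\sum_kB_k\chi_k+\frac W{r-1}\psi\Bigr).$$

1. Take $n=(1/q-\varepsilon,0,0,0,r/q+\varepsilon)$. At $\varepsilon=0$ we have $B_k=0$ and $W=1$, so $\ell(t,t,t)=rt^3+O(t^4)$ is positive for some fixed small $t$. It remains positive for small $\varepsilon>0$. Then all $B_k<0$, so every global maximizer is interior. By (A.1), the origin is a local maximum.

2. Here $\ell(t,t,t)=r\varepsilon t^3+O(t^4)$ is positive for small $t$, while $\ell\le0$ on the boundary.

3. Fix $W=-\varepsilon$ and let all $B_k=B>0$. By (A.1),
$$\ell(t,t,t)\le r(3Bt^2-\varepsilon t^3)\le 4rB^3/\varepsilon^2 .$$
By (4.15), $\ell(B,B,1)=rB^2+O(B^3)$. For small $B$, no global maximizer therefore lies on the diagonal. The data are symmetric in the leaves, so permuting the coordinates of a maximizer gives at least three. □

### A.2. The quintic (3.1)

For the JC counts $(5,3,3,3,6)$ we have $B_k=1/5$ and $W=2/5$, so **A.2** holds, and $\Delta_3>0$. By uniqueness and symmetry, the MLE is $(t,t,t)$ with $0<t<1$. Differentiating
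$$20\,\ell(t,t,t)=5\log(1+9t^2+6t^3)+9\log(1+t^2-2t^3)+6\log(1-3t^2+2t^3)$$
and removing nonzero factors gives (3.1).

Modulo $3$, this polynomial is $2(t^5+t^4+2t^3+2t^2+1)$. It has no root in $\mathbb F_3$, and it is divisible by none of $t^2+1$, $t^2+t+2$ and $t^2+2t+2$. It is therefore irreducible over $\mathbb Q$.

Its signs at $-2,-1,0,1$ alternate, so it has at least three real roots. If all five roots were real, Newton's inequality for the coefficients of $t^4,t^3,t^2$ would give $7^2\ge2\cdot32\cdot1$, which is false. An irreducible quintic with exactly three real roots has Galois group $S_5$, so $t$ is not expressible by radicals. □
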